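# Fictitious Play in 3×3 Games: an unstable orbit which attracts almost everything

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Strien and Sparrow studied a hexagonal periodic orbit of fictitious play near which other orbits move inwards and outwards in almost any prescribed way. They compared this motion to a random walk. We compute the law of the walk for all non-degenerate games with the preferences of rock–paper–scissors, and show that the hexagon attracts a set of positive measure exactly when an explicit drift is positive. For rock–paper–scissors with gain 2 and loss 3 we prove that almost every orbit converges to the hexagon, although the hexagon is Lyapunov unstable and its basin is meagre. The same holds for an open set of games. We also show that in part of the Shapley family the initial conditions which reach the Nash equilibrium have full Hausdorff dimension.

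## 1. Introduction

This paper describes games in which almost every run of fictitious play converges to an unstable periodic orbit. The main example is rock–paper–scissors with matrices

$$A=\begin{pmatrix}0&-3&2\\ 2&0&-3\\ -3&2&0\end{pmatrix},\qquad B=A^{T}.\tag{1}$$

The state $p=(p^A,p^B)$ lies in the product $\Sigma$ of two triangles, the payoffs are $p^AAp^B$ and $p^ABp^B$, and fictitious play is

$$\frac{dp^A}{ds}\in\frac{BR_A(p^B)-p^A}{s},\qquad \frac{dp^B}{ds}\in\frac{BR_B(p^A)-p^B}{s},\qquad s\ge1,\tag{2}$$

where $BR$ denotes the set of best responses. Periodicity and stability refer to the time $\log s$, in which (2) is autonomous.

We call a $3\times3$ bimatrix game an *RPS game* if its six pure strategies can be labelled by $k\in\mathbb Z_6$, even for $A$ and odd for $B$, so that against $k$ the opponent strictly prefers $k+1$ (a *win*) to $k+3$ (a *tie*), and $k+3$ to $k+5$ (a *loss*). Let $w_k>0$ and $l_k>0$ be these two payoff differences, and put $m_k=w_k+l_k$. In (1), $w_k=2$ and $l_k=3$. The Shapley family of [14, 16], with parameter $\beta\in(0,1)$, has $l_k=\beta$ for all $k$, $w_k=1$ for even $k$, and $w_k=1-\beta$ for odd $k$.

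An RPS game has an interior equilibrium $E$. An orbit which reaches $E$ is taken to stay there. Projecting along half-lines from $E$ gives the *induced* dynamics on a three-sphere. There is an invariant cone $J$ with apex $E$ on which both players are indifferent between two strategies, and it projects to a closed curve $\tilde\Gamma$. Put

$$\rho_k=\frac{m_{k+2}+l_{k+4}}{m_{k+2}+w_k},\qquad \rho=\prod_{k\in\mathbb Z_6}\rho_k.\tag{3}$$

If $\rho<1$, orbits in $J$ run into $E$. If $\rho>1$, they converge to a hexagonal periodic orbit $\Gamma$. In the Shapley family $\rho=\big((1+\beta)(1+2\beta)/(4-\beta^2)\big)^3$, so the change occurs at $\beta=\sigma=(\sqrt5-1)/2$.

For that family, van Strien and Sparrow [16] showed that the hexagon is of *jitter type*: the successive distances of an orbit from it can be prescribed almost at will. This establishes which motions exist. We ask which are typical. In which direction does the jitter drift, and can the drift overcome the instability?

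### 1.1 Convergence to an Unstable Orbit

**Theorem 1.1** [The hexagon attracts almost everything]. *For the game (1) the following hold.*

- *Lebesgue almost every orbit converges to $\Gamma$. There is an explicit constant $\delta=0.0785\ldots$ such that almost every orbit makes $s^{\delta+o(1)}$ switches of strategy up to time $s$, and satisfies*
$$\limsup_{s\to\infty}\frac{\log\operatorname{dist}(p(s),\Gamma)}{\log s}=-\delta .$$
- *There is a neighbourhood of $\Gamma$ such that, for a residual set of initial conditions, the orbit is outside it at arbitrarily late times. In particular $\Gamma$ is Lyapunov unstable and its basin is meagre.*

So the global attractor in the sense of Milnor [10] is a single unstable periodic orbit. It differs from the limit cycles of Shapley [12] and of Gaunersdorfer and Hofbauer [6], along which play is periodic and the number of switches grows like $\log s$. Biggar and Papadimitriou [2] give a spectral test for the stability of any periodic sequence of pure strategy profiles. That test cannot detect $\Gamma$: in (1) almost every orbit is asymptotically periodic, but almost no orbit has eventually periodic play. The Shapley triangle of [6], which attracts the symmetric initial conditions other than $E$, has a basin of measure zero in $\Sigma$.

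### 1.2 The Drift of the Jitter

Put

$$a_k=\frac{m_{k+3}}{l_{k+3}}>1,\qquad b_k=\frac{l_{k+4}}{w_k},\qquad c_k=\frac{w_{k+1}}{m_{k+1}}<1,\tag{4}$$

$$L_k'=\frac{a_k-1}{w_k},\qquad L_k''=\frac{a_k-c_k}{w_k},\qquad L_k=(a_k-c_k)\Big(\frac1{w_k}+\frac1{m_{k+2}}\Big).$$

Let $g_k$ be the function on $[0,L_k]$ which takes the values $a_k,b_k,c_k,a_k$ at $0,L_k',L_k'',L_k$ and is affine in between. The game is *non-degenerate* if $b_k\notin\{a_k,c_k\}$ for all $k$. With $\xi_k$ independent and uniform on $[0,L_k]$, define

$$Z=\log\rho-\sum_{k\in\mathbb Z_6}\log g_k(\xi_k),\qquad \chi=\mathbb E Z.\tag{5}$$

We shall see that close to $\tilde\Gamma$, minus the logarithm of the distance to $\tilde\Gamma$ is asymptotically a random walk, with one step $Z$ per circuit.

Outside a countable union of hyperplanes, initial conditions are *regular*: the orbit is unique and the players switch one at a time (see Section 2.1). Let $W$ be the set of regular initial conditions whose induced orbit converges to $\tilde\Gamma$.

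**Theorem 1.2** [The sign of the drift decides]. *Consider a non-degenerate RPS game.*

- *$W$ has positive Lebesgue measure if and only if $\chi>0$. It is always meagre.*
- *One has $\chi<\frac32\log\rho$. In particular $\chi>0$ implies $\rho>1$.*
- *If $\chi>0$, every orbit starting in $W$ converges to $\Gamma$, and almost every such orbit makes $s^{\delta+o(1)}$ switches up to time $s$, where $\delta=\chi/\log\rho$.*

For symmetric rock–paper–scissors with ratio of loss to gain $7/5$, $3/2$ and $2$, formula (5) gives $\chi\approx-0.06$, $0.06$ and $0.38$ respectively.

### 1.3 Abundance of Orbits which Reach the Equilibrium

**Theorem 1.3** [Full dimension]. *For every RPS game, $W$ has Hausdorff dimension four. If $\rho<1$, all orbits starting in $W$ reach $E$ in finite time. This applies to the Shapley family for every $\beta\in(0,\sigma)$.*

Krishna and Sjöström [7] showed that cyclic convergence to such an equilibrium is exceptional. Cyclic and dithering orbits which reach $E$ were constructed in [16]. Theorem 1.3 shows that, in the sense of dimension, the convergent orbits are as numerous as they could be.

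### 1.4 Robustness

**Theorem 1.4** [Robustness]. *Theorem 1.1 holds, with $\delta=\chi/\log\rho$, for all pairs of $3\times3$ matrices sufficiently close to (1). No symmetry is required.*

### 1.5 The idea of the proof and some general comments

Along a side of the hexagon, orbits wind around quadrangles [14, 16]. The size of the next quadrangle depends on the phase at which the orbit arrives at the corner. Close to $\tilde\Gamma$ the winding is so fast that successive phases are almost independent, and this gives (5). For the game (1) we then find a norm in which a global return map stretches suitable line segments by a factor greater than two. This gives almost every orbit infinitely many chances of being captured by the drift.

Hexagonal orbits in symmetric games were found by Berger in unpublished work of 1995, described in [14]. Van Strien [15] discusses the zero-sum case, including orbits which approach the hexagon at prescribed rates. We know of no earlier result on the measure of its basin.

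Several of the methods are borrowed. A drift argument separating the metric from the topological attractor is the mechanism behind the wild attractors of Bruin, Keller, Nowicki and van Strien [3]. Multiplicative random walks of a similar kind occur in exponential Fermi acceleration [11]. We use standard curves and a growth estimate as in the theory of billiards [4], supermartingales as in Lamperti [8], and the density argument of McMullen [9].

Unstable attractors are known in non-invertible networks of pulse-coupled oscillators [1], and for locally generic diffeomorphisms with homoclinic tangencies [13]. Our flow is not smooth, so Theorem 1.4 does not answer the question, recalled in [13], whether they occur for an open set of diffeomorphisms.

## 2. Basic results on RPS games

### 2.1 Cumulative payoffs

Let $U_k(s)$ be $s$ times the payoff of strategy $k$ against the opponent's current mixed strategy. Only differences between strategies of the same player matter, so we regard $U$ as a point of $\mathbb R^4$. Each player uses the strategy with the largest $U_k$, and (2) becomes

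$$\text{while $k$ is played,}\quad \tfrac{d}{ds}(U_{k+1}-U_{k+3})=w_k,\quad \tfrac{d}{ds}(U_{k+3}-U_{k+5})=l_k.\tag{6}$$

The three possible velocities of one player's payoff vector lie in alternate chambers of the plane $\mathbb R^3/\mathbb R(1,1,1)$, so $0$ is interior to their convex hull. Hence $p\mapsto U/s$ is an affine isomorphism from $\Sigma$ onto a neighbourhood of $0$. The point sent to $0$ is $E$, and the induced orbit is $U/|U|$.

Write $[k]$ for the profile in which $k$ wins against $k-1$. In $[k]$ only the loser can switch. She either *jumps* to $k+1$, which gives $[k+1]$, or moves to $k+3$, which gives the tie $\{k,k+3\}$. This tie is followed by $[k+1]$ or $[k+4]$. Every profile is left in finite time.

An initial condition is *regular* if both best responses are initially unique and, as long as $U\ne0$, it never happens that both players are indifferent or that one has three best responses. Its orbit is unique, because by (6) every switching plane is crossed transversally. Limits of its induced orbit are taken as the number of switches tends to infinity.

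**Lemma 2.1.** *The switches of a regular orbit can accumulate at a finite time only if $U\to0$. The irregular initial conditions lie in countably many hyperplanes.*

*Proof.* Suppose that simple switches accumulate at a point $U\neq0$. Some strategy, say $5$, is not played near that point. Then $U_4-U_0$ is strictly increasing, so eventually one of $0,4$ is not played either. Play is thus confined to four consecutive strategies. It then repeats a cycle of constant positive duration (see the proof of Lemma 2.2), which is a contradiction.

So an irregular orbit which starts off the switching planes meets one of finitely many two-dimensional subspaces after finitely many switches. Following such a subspace backwards along a given itinerary sweeps out a subset of a hyperplane. ∎

Let $S_k$ be the section at which $k$ replaces $k+2$ against $k+3$, so that a tie begins. On $S_k$ we use the positive coordinates

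$$D=U_k-U_{k+4},\qquad P=U_{k+3}-U_{k+1},\qquad Q=U_{k+3}-U_{k+5},$$

$$H=l_{k+3}P,\qquad x=D/H,\qquad y=Q/H.$$

Since (6) is invariant under scaling, the induced dynamics depends only on $(x,y)$. We call $y$ the *height*.

Near a regular initial condition, the values of $x,y,H$ at any given tie, together with the time of that tie, are smooth local coordinates on $\Sigma$. So if a set of points $(x,y)$ is null or meagre, the same holds for the regular initial conditions whose orbits meet it. Taking $H$ small shows that every $(x,y)$ occurs in the interior of $\Sigma$.

### 2.2 Dithering along a side

Put

$$M_k=\Big(\frac1{m_{k+1}}+\frac1{l_{k+3}}\Big)\Big(\frac{l_k}{w_k}+\frac{w_{k+2}}{m_{k+2}}\Big),\qquad T_k=\Big(\frac1{m_{k+1}}+\frac1{l_{k+3}}\Big)\Big(\frac1{w_k}+\frac1{m_{k+2}}\Big).\tag{7}$$

**Lemma 2.2.** *An orbit starting in $S_k$ with $x>L_k$ returns to $S_k$ after four switches and time $T_kH$. The value of $H$ is unchanged, and $(x,y)$ becomes $(x-L_k,\,y+M_k)$.*

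*Proof.* Take $k=0$. As long as $4$ and $5$ do not intervene, (6) gives the profiles $\{0,3\},[1],[2],[3]$ with durations

$$\frac H{w_0l_3},\qquad\frac H{w_0m_1},\qquad\frac H{m_1m_2},\qquad\frac H{m_2l_3}.$$

Afterwards $U_0-U_2$ and $U_3-U_1$ have their initial values. Meanwhile $U_3-U_5$ increases monotonically by $M_0H$, and $U_0-U_4$ decreases monotonically by $L_0H$. So $5$ never intervenes, and $4$ does not if $x>L_0$. ∎

The cone $J$ is the union of the six quadrants $\{U_k=U_{k+2},\ P=0,\ D,Q\ge0\}$. On the $k$-th quadrant the players mix in the proportions of the above cycle. So $D$ decreases at rate $L_k/T_k$ and $Q$ increases at rate $M_k/T_k$. When $D$ reaches zero, $Q$ becomes the coordinate $D$ of the next quadrant. The $k$-th side therefore multiplies the size of the orbit by

$$r_k:=\frac{M_k}{L_k}=\frac{(m_{k+1}+l_{k+3})\,\omega_k}{(m_{k+2}+w_k)\,\omega_{k+1}},\qquad\text{where }\omega_k=l_kl_{k+2}+m_kw_{k+2}.$$

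In particular $\prod_k r_k=\rho$.

### 2.3 Turning a corner

**Lemma 2.3.** *Let $y$ be large, $0<x<L_k$ and $x\ne L_k',L_k''$. The orbit reaches $S_{k+1}$ after at most six switches and time $O(H)$, with*

$$H'=g_k(x)H,\qquad D'=Q+\phi_k(x)H,\qquad Q'=\psi_k(x)H.$$

*Here $\phi_k$ and $\psi_k$ are affine on each of the three intervals on which $g_k$ is affine.*

*Proof.* Take $k=0$ and $H=1$. Since $y$ is large, strategy $5$ is not played for a long time. Formula (6) gives the following three cases.

If $x<L_0'$, put $t=x/w_3$. The profiles are $\{0,3\},[4]$, with durations $t$ and $(1/l_3-w_0t)/l_4$. Then $H'=l_3l_4t+m_3(1/l_3-w_0t)$.

If $L_0'<x<L_0''$, put $t=(x-L_0')/l_1$, $t'=(1/w_0-m_1t)/w_1$ and $q=w_0t+l_4t'$. The profiles are $\{0,3\},[1],\{1,4\},[2],[3],[4]$, with durations

$$\frac1{w_0l_3},\quad t,\quad t',\quad\frac q{m_2},\quad\frac{w_1q}{m_2m_3},\quad\frac{w_1q}{m_3l_4}.$$

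Then $H'=w_1q$.

If $x>L_0''$, put $q=x-L_0''+w_1/(m_1m_2)$. The profiles are $\{0,3\},[1],[2],[3],[4]$, with durations

$$\frac1{w_0l_3},\quad\frac1{w_0m_1},\quad\frac1{m_1m_2},\quad\frac q{m_3},\quad\frac{m_2q}{m_3l_4}.$$

Then $H'=m_2q$.

In each case $H'$ is affine in $x$, with the end values (4). The durations are affine in $x$ and independent of $y$. This gives the form of $D'=U_1-U_5$ and $Q'=U_4-U_0$. ∎

Combining the two lemmas, the passage from one corner to the next is the map $\Phi:(x,y)\mapsto(x',y')$ given by

$$X=\frac{y+\phi_k(x)}{g_k(x)},\qquad x'=X\bmod L_{k+1},\qquad y'=\frac{\psi_k(x)}{g_k(x)}+M_{k+1}\Big\lfloor\frac X{L_{k+1}}\Big\rfloor.\tag{8}$$

In particular

$$y'=\frac{r_{k+1}}{g_k(x)}\,y+O(1).\tag{9}$$

We write $(x_n,y_n)$ for an orbit of $\Phi$. At the $n$-th corner the distance to $\tilde\Gamma$ is comparable to $1/y_n$, and it remains $O(1/y_n)$ until the next corner.

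**Lemma 2.4.** *For each large $Y$ there is a neighbourhood $V$ of $\tilde\Gamma$ such that a regular induced orbit which eventually stays in $V$ eventually follows $\Phi$ with all $y_n>Y$. Consequently $W$ consists of the regular initial conditions whose orbits eventually follow $\Phi$ with $y_n\to\infty$.*

*Proof.* Near a vertex of $\tilde\Gamma$ one strategy, say $5$, trails by an amount comparable to $|U|$, while $U_0,U_2,U_4$ nearly agree. Then $U_4-U_0$ grows at a rate bounded below. So the orbit moves to a definite distance from all vertices.

If $V$ is small, the orbit is now close to the interior of a side. It therefore dithers as in Lemma 2.2 with $H/|U|$ small, and finishes the side at a height as large as we please. By (9) it cannot then fall below $Y$ without meeting one of the compact sets $\{0\le x\le L_k,\ Y\le y\le CY\}$, for a constant $C$. These are disjoint from $\tilde\Gamma$, because on them one player has a unique best response. Choose $V$ disjoint from them. ∎

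## 3. The induced dynamics near $\tilde\Gamma$

In this section the game is non-degenerate, except in Proposition 3.4. The letters $C,c$ denote positive constants. These, and the heights above which our estimates hold, can be chosen locally uniformly in the game.

### 3.1 The random walk

A *standard segment* is a line segment in $S_k\cap\{0<x<L_k\}$ with slope in $[-\frac12,\frac12]$ and large height, measured at its midpoint. We parametrise it by $x$, and call it *complete* if $x$ runs over all of $(0,L_k)$.

Along a standard segment, on each of the three intervals of $g_k$, the function $X$ in (8) is a Möbius function of $x$. Since $g_k'\neq0$,

$$\Big|\frac{dX}{dx}\Big|=\frac{\text{const}}{g_k(x)^2}\in[cy,Cy].\tag{10}$$

The branches of $\Phi$ are projective, so the image consists of line segments, and their slopes are $O(1/y)$. There are at most $Cy$ of these segments, and all but at most six are complete.

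Iterating gives nested partitions of a standard segment $\gamma$ into *pieces*. Choose a point of $\gamma$ uniformly at random, and let $\gamma_n$ be the image under $\Phi^n$ of the piece of generation $n$ which contains it.

**Lemma 3.1.** *As long as the heights remain large, the following hold.*

1. *Given the piece of generation $n$, the values $x_0,\dots,x_{n-1}$ are determined up to $O(1/y_n)$, and the density of $x_n$ is within a factor $1+O(1/y_n)$ of the uniform density on $\gamma_n$.*
2. *For $1\le j\le6$, the sum of $\sup|dx_0/dx_j|$ over the pieces with $\gamma_j$ incomplete is at most $C/y_0$.*
3. *If $\gamma$ is complete and $f$ is locally Lipschitz, then $\mathbb Ef(\log y_6-\log y_0)=\mathbb Ef(Z)+O(1/y_0)$.*

*Proof.* By (10), on a piece of generation $n$ the variable $x_j$, $j<n$, varies by at most $C2^{j-n}/y_n$. Since $\log g_k$ is Lipschitz, (10) then bounds the variation of $\log|dx_n/dx_0|$ by $C/y_n$. This proves the first assertion.

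There are at most $Cy_0^{j-1}$ pieces as in the second assertion, and $|dx_j/dx_0|\ge cy_0^{\,j}$ on each of them. This proves the second.

For the third, each $\gamma_j$ with $j\le6$ is complete with probability $1-O(1/y_0)$. By the first assertion, in the expectation of a Lipschitz function of $(x_0,\dots,x_5)$ we may replace $x_5,x_4,\dots$ in turn by independent uniform variables, each time with error $O(1/y_0)$. Now use (9). ∎

It follows that, as the height of a complete segment tends to infinity, the finite-dimensional distributions of $(\log y_{6n}-\log y_0)_{n\geq0}$ converge to those of the random walk with step $Z$. The next proposition deals with infinite time.

**Proposition 3.2.** *Let $Y$ be large and let $\gamma$ be complete, of height $y\ge Y$. Stop an orbit at the first multiple $n$ of six for which $\gamma_n$ has height less than $Y$.*

- *If $\chi\le0$, the orbits which are never stopped and have $y_n\to\infty$ form a null subset of $\gamma$.*
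- *If $\chi>0$, the probability of being stopped is at most $(Y/y)^\theta$, for a constant $\theta>0$. Almost every orbit which is never stopped has $n^{-1}\log y_n\to\chi/6$.*

*Proof.* Let $\nu$ be the first positive multiple of six at which $\gamma_\nu$ is complete or the orbit is stopped. Repeated use of Lemma 3.1(2) gives

$$\mathbb P(\nu>6i)\le \frac Cy\Big(\frac CY\Big)^{i-1},\qquad i\ge1.$$

Let $\eta_0,\eta_1,\dots$ be the logarithms of the heights at the successive times of this kind, and put $\Delta_j=\eta_{j+1}-\eta_j$. One step of $\Phi$ changes the logarithm of the height by a bounded amount. So Lemma 3.1 and the above tail bound give, before stopping,

$$\mathbb E\big(f(\Delta_j)\mid\text{past}\big)=\mathbb Ef(Z)+O(e^{-\eta_j})\tag{11}$$

for $f(t)=t,\ t^2,\ t^3$ and $e^{-\theta t}$ with $0<\theta<1$. The implied constant is independent of $Y$, once $Y$ is large.

Suppose $\chi\le0$. Since $\log(1+u)\le u-u^2/2+u^3/3$, the conditional expectation of $\log\eta_{j+1}-\log\eta_j$ is at most

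$$\frac{\chi}{\eta_j}-\frac{\mathbb EZ^2}{2\eta_j^2}+O(\eta_j^{-3})<0.$$

The stopped process $\log\eta_j$ is therefore a positive supermartingale, and is almost surely bounded.

Suppose $\chi>0$. Choose $\theta\in(0,1)$ and $q<1$ with $\mathbb Ee^{-\theta Z}<q$. For large $Y$, (11) shows that the stopped process $q^{-j}e^{-\theta\eta_j}$ is a positive supermartingale. This gives the bound on the probability of stopping. It also shows that $\eta_j$ grows at least linearly for almost every orbit which is never stopped.

For these orbits $\sum e^{-\eta_j}<\infty$. By the conditional Borel–Cantelli lemma, $\gamma_{6i}$ is then complete for all large $i$. By (11) and the strong law for martingales with bounded conditional variances, $\eta_j/j\to\chi$. ∎

### 3.2 Orbits which go against the drift

By (3), $\rho_k$ is a weighted mean of $1$ and $b_k$ with positive weights. Since $c_k<1<a_k$, it lies strictly between $\min g_k$ and $\max g_k$. So there are $\varepsilon>0$ and intervals $I_k^\pm$, on which $g_k$ is affine and not constant, such that

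$$g_k<\rho_k/(1+\varepsilon)\ \text{ on }I_k^+,\qquad g_k>(1+\varepsilon)\rho_k\ \text{ on }I_k^-.$$

By (9), at large heights a circuit through the intervals $I_k^+$ multiplies the height by at least $1+\varepsilon$. A circuit through the $I_k^-$ divides it by at least $1+\varepsilon$. By (10), a definite proportion of every complete segment consists of pieces which lie over $I_k^+$ and have complete images. The same holds for $I_k^-$.

**Proposition 3.3.** *For large $Y$, the points with $y_n>Y$ for all $n\ge0$ form a nowhere dense subset of each section.*

*Proof.* By repeated use of Lemma 3.1(2), every standard segment has a piece which either falls below $Y$ or is mapped onto a complete segment. In the second case, a smaller piece follows the intervals $I_k^-$ until it falls below $Y$. Falling below $Y$ is an open condition at interior points of pieces. ∎

**Proposition 3.4.** *For every RPS game, the set of points in $S_0$ with $y_n\to\infty$ has Hausdorff dimension two.*

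*Proof.* We use (10) and the distortion bound only over the intervals $I_k^+$, where they hold without non-degeneracy.

Take a high, horizontal, complete segment. Keep the pieces of generation $n$ whose images up to time $n$ lie in complete segments and, before time $n$, over the intervals $I_k^+$. In each kept piece, the kept pieces of the next generation fill a proportion at least $c$. The heights grow geometrically, so by (10) kept pieces of generation $n$ have length at most $d_n=Ce^{-cn^2}$.

Distribute a unit mass over the kept pieces, at each stage in proportion to length. A piece of generation $n$ receives at most $C^{n+1}$ times its length. An interval of length $t\in[d_{n+1},d_n]$ meets kept pieces of generation $n+1$ of total length at most $3t$. So its mass is at most $3C^{n+2}t=t^{1-o(1)}$. By the mass distribution principle the limit set has dimension one, and this is unaffected by removing the countably many endpoints of pieces.

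A plane set which meets every horizontal line over an interval of heights in a set of dimension one has dimension two. This is Marstrand's slicing inequality; see [5, Chapter 7]. ∎

## 4. Dynamics for the original flow in $\Sigma$

**Proposition 4.1.** *Consider an orbit starting in $W$. If $\rho<1$, it reaches $E$ in finite time. If $\rho>1$, it converges to $\Gamma$.*

*Suppose that $\rho>1$ and $n^{-1}\log y_n\to\chi/6>0$, and put $\delta=\chi/\log\rho$. Then the orbit makes $s^{\delta+o(1)}$ switches up to time $s$. If also $\delta<1$, then $\limsup\log\operatorname{dist}(p(s),\Gamma)/\log s=-\delta$.*

*Proof.* Let $s_n$ and $Q_n$ be the values of $s$ and $Q$ at the $n$-th corner, and let $k$ be the index of the following side. By Lemmas 2.2 and 2.3,

$$Q_{n+1}=r_kQ_n\big(1+O(1/y_n)\big),\qquad s_{n+1}-s_n=\frac{T_k}{L_k}Q_n\big(1+O(1/y_n)\big).\tag{12}$$

Between these times, $U$ stays within $O(Q_n/y_n)$ of the solution on $J$ which starts this side with size $Q_n$. If $\rho<1$, then $Q_n\to0$ geometrically and $s_n$ is bounded, which proves the first claim.

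Let $\rho>1$. The numbers $t_n=s_n/Q_n$ satisfy

$$t_{n+1}=r_k^{-1}(t_n+T_k/L_k)\big(1+O(1/y_n)\big).$$

Without the error term this recursion describes the motion on $J$, and it contracts by $1/\rho$ per circuit. Its unique solution $t_n^*$ of period six defines $\Gamma$. With the error term, $t_n$ is bounded and

$$|t_n-t_n^*|\le C\rho^{-n/6}+C\sum_{j<n}\rho^{-(n-j)/6}y_j^{-1}\longrightarrow0.$$

For $s\in[s_n,s_{n+1}]$ the distance from $p(s)$ to $\Gamma$ is at most $C(1/y_n+|t_n-t_n^*|)$. At $s=s_n$ it is at least $c/y_n$. Finally $s_n=\rho^{n/6+o(n)}$, and the number of switches on the $n$-th side is comparable to $y_n$. The remaining claims follow. ∎

*Proof of Theorems 1.2 and 1.3.* By Lemma 2.4, an orbit starting in $W$ eventually stays above any given height. Apply Proposition 3.2 on horizontal complete segments, and use Fubini's theorem and the local coordinates of Section 2.1. This shows that $W$ has positive measure exactly when $\chi>0$, and that then $n^{-1}\log y_n\to\chi/6$ almost everywhere on $W$. In the same coordinates, Proposition 3.3 shows that $W$ is meagre, and Proposition 3.4 that it has dimension four.

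If $g$ is affine with end values $a,b>0$, the mean of $g^{-2}$ is $1/(ab)$. Summing over the three intervals gives

$$\mathbb E\,g_k(\xi_k)^{-2}=\frac{\rho_k}{a_kb_kc_k}.$$

Since $\prod_k a_kb_kc_k=1$, Jensen's inequality yields $-2\sum_k\mathbb E\log g_k(\xi_k)<\log\rho$. This says that $\chi<\frac32\log\rho$. The other assertions follow from Proposition 4.1. ∎

## 5. Proof of Theorem 1.1

Rescale (1) so that $w_k=2/3$ and $l_k=1$, and identify the six sections by symmetry. Then $H=P$, the function $g$ takes the values $\frac53,\frac32,\frac25,\frac53$ at $0,\ 1,\ 1.9,\ L=2.66$, and $M=3.04$, $r=8/7$. Integrating $\log g$ gives

$$\frac\chi6=\log\frac87+1-\frac{50}{133}\Big(11\log\frac53-\frac{171}{22}\log\frac32+\frac{156}{275}\log\frac52\Big)=0.01048\ldots\tag{13}$$

So $\chi>0$ and $\delta=\chi/(6\log\frac87)=0.0785\ldots$

The second assertion of Theorem 1.1 follows from Lemma 2.4 and Proposition 3.3. By Section 4, the first will follow once we show that $W$ has full measure.

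### 5.1 The return map from one tie to the next

The *leads* of a player using $j$ are $(U_j-U_{j+4},\,U_j-U_{j+2})$. By (6) they change at rate $(-\frac23,1)$ during a tie, $(\frac53,\frac23)$ while she wins, and $(-1,-\frac53)$ while she loses. Write $(e,f;u,v)$ for the leads of the winner and the loser at the start of a winning profile.

A tie which starts at $(D,P,Q)=(x,1,y)$ ends with $f=0$ and

$$(e,u,v)=\begin{cases}(\frac32x,\ 1-x,\ y+\frac32x),&x<1,\\[2pt] (y+\frac32,\ x-1,\ \frac32),&x>1.\end{cases}\tag{14}$$

If $u>\frac35v$, the loser jumps, and

$$(e,f;u,v)\mapsto(0,\ u-\tfrac35v;\ e+v,\ f+\tfrac25v).\tag{15}$$

If $u<\frac35v$, a tie starts, at

$$(D',P',Q')=(v-\tfrac53u,\ e+\tfrac53u,\ f+\tfrac23u).\tag{16}$$

Starting from (14), the values of $v$ after successive jumps are

$$v_1=0.4v,\quad v_2=u-0.44v,\quad v_3=e+0.76v+0.4v_2,\quad v_{n+3}=0.4v_{n+2}-0.6v_{n+1}+v_n\ \ (n\ge1).$$

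A first jump is always followed by a second. After $n\ge2$ jumps a tie follows exactly when $v_{n-1}<0.6v_n$, and it has $x'=0.6v_n/v_{n-1}-1$.

This gives the following table for the next tie $(x',y')=(D'/P',Q'/P')$. Each row has been multiplied by a positive constant.

| Region | Jumps | $D'$ | $P'$ | $Q'$ |
|---|---|---|---|---|
| $R_1$: $399x+166y<150$ | 2 | $150-399x-166y$ | $150x+100y$ | $456x+154y$ |
| $R_2$: $399x+166y>150$, $19x+6y<10$ | 3 | $3557x+988y-950$ | $1250-2075x-550y$ | $50+367x+278y$ |
| $R_3$: $19x+6y>10$, $x<1$ | 0 | $19x+6y-10$ | $10-x$ | $4-4x$ |
| $R_4$: $1<x<1.9$ | 0 | $19-10x$ | $10x+6y-1$ | $4x-4$ |
| $R_5$: $1.9<x<L$ | 3 | $3557-950x+750y$ | $1250x-2075$ | $50x+367$ |
| $R_6$: $x>L$ | 2 | $x-L$ | $1$ | $y+M$ |

The only exception is the triangle $K_0\subset R_2$ on which the listed $D'$ is not positive, where more jumps occur. On it $y>0.78$, so it lies in

$$K=\{19x+6y\le10,\ y\ge2/3\}.$$

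We need three facts about the images. On $R_3\cup R_4$ we have $y'\le0.4$. On $R_2\cup R_5$, where $0.16v<v_2<\frac23v$, formula (16) gives $y'=0.04+0.24v/v_2$ and, before rescaling, $D'-1.9Q'+0.836P'=e$. Hence

$$0.4\le y'\le1.54,\qquad x'\ge1.9(y'-0.44)\qquad\text{on }R_2\cup R_5.\tag{17}$$

Such an image has $y'<0.62$ if it lies in $\overline R_2$, and $y'<0.53$ if it lies in $\overline R_1$. In particular it misses $K$. Finally, on $R_1$ we have $19D'+6Q'-10P'=2850-6345x-3230y$, which exceeds $70$ when $y\le2/3$. So

$$1.54\le y'\le M\ \text{ on }R_1,\qquad 19x'+6y'>10\ \text{ on }R_1\cap\{y\le2/3\}.\tag{18}$$

Put $\Omega=(R_2\cup R_3\cup R_4\cup R_5)\setminus K$.

**Lemma 5.1.** *Almost every orbit meets $\Omega$.*

*Proof.* We first show that almost every orbit has a tie. During a run of jumps, $(f,u,v)$ evolves by a linear map with characteristic polynomial $\zeta^3-0.4\zeta^2+0.6\zeta-1$. This has one real root, which lies in $(0.9,1)$. The other two roots have modulus greater than one and real part in $(-0.3,-0.25)$. Their arguments lie in $\pm(\pi/2,2\pi/3)$, so their sixth powers are not real.

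The map given by six jumps therefore has a dominant non-real pair of eigenvalues. An orbit of this map can stay in the positive octant only on the real eigenline. This accounts for a null set of initial conditions.

Now consider a regular orbit at a tie. From $R_6$ it is translated into $\Omega$. By (18), $R_1\setminus K$ is mapped into $\Omega\cup R_6$. So every point outside $K$ leads to $\Omega$. By (17), $R_2\setminus K_0$ is mapped outside $K$. By (18), $R_1\cap K$ is mapped outside $K$ or into $R_2\setminus K_0$.

It remains to treat $K_0$. With $v=1$ this is the triangle with vertices $(e,v_2)=(0,\frac35),(0,\frac23),(\frac{19}{225},\frac23)$. Evaluating the recursion at the vertices gives

$$v_3\ge1,\qquad v_4\in[0.41,0.45],\qquad v_5\in[0.17,0.22],\qquad v_6\ge0.8.$$

So a tie follows the sixth jump. It has $x'>1$ and thus lies outside $K$. ∎

Let $F$ be the first return map to $\Omega$. It consists of one *main branch* (row 2, 3, 4 or 5), then at most one use of row 1, then some translations. At large heights $F=\Phi$.

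### 5.2 Expansion by a factor greater than two

For a line of slope $\kappa$ through $(x,y)$, write $\lambda(t)=y+\kappa(t-x)$ and $h=\lambda(1)$. A triple $(x,y,\kappa)$ with $(x,y)\in\overline R_i$, $2\le i\le5$, is *admissible* for $R_i$ if

$$|\kappa|\le3/7,\qquad y\le2/3\ \text{ when }i=2,\qquad\lambda(10)\ge-2.8\ \text{ when }i=3,4.$$

We measure tangent vectors by $|dx|/z$, where $z=3x+2y$. Note that $z>1$ on $\overline\Omega$.

**Lemma 5.2.** *Each branch of $F$, on the closure of its domain, maps admissible triples to triples which satisfy these inequalities strictly. It expands their norm by a factor greater than $2.01$.*

*Proof.* Primes refer to the image under the main branch. Along the line, $|dx'/dx|=N/P'^2$. The values of $N$ and of the new slope are as follows.

| Region | $d$ | $N$ | $\kappa'$ |
|---|---|---|---|
| $R_2$ | $132+5h+33\kappa$ | $18750d$ | $10(3+2h)/d$ |
| $R_3$ | $30+h+9\kappa=30+\lambda(10)$ | $6d$ | $-6/d$ |
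| $R_4$ | $30+10h+9\kappa=30+10\lambda(1.9)$ | $6d$ | $-(6+4h)/d$ |
| $R_5$ | $132+50\lambda(1.66)$ | $18750d$ | $30/d$ |

*Slopes.* We check that the image under the main branch satisfies the admissibility inequalities strictly. We also check that, if it lies in $\overline R_1$ (so that $x'<0.376$), then

$$\lambda'(0)\ge0,\qquad5\lambda'(0)-2\kappa'<3,\tag{19}$$

where $\lambda'$ is the image line.

On $R_2$ we have $-3/7\le h\le23/21$, so $d>115$ and $0<\kappa'<0.421$. On $R_5$ we have $d\ge110+50y$, so $0<\kappa'<0.28$. In both cases everything follows from $\kappa'>0$, (17) and the sentence after (17).

On $R_3$ we have $d\ge27.2$ and $h\ge-3/7$. Hence $-0.221<\kappa'<0$ and $h'=4h/d>-0.064$, and so $\lambda'(10)>-2.1$. If the image lies in $\overline R_1$, then $0\le\lambda'(0)<0.4+0.221\cdot0.376$, which gives (19).

On $R_4$ we have $d\ge27.2+9h$ if $h\ge0$. If $h<0$, then $\kappa>0$ and $d\ge30$. In both cases $-0.4<\kappa'<0$, $\lambda'(0)=6/d<0.221$ and $h'=-4h/d$. This gives (19). The image has $x'\le1$. If it lies in $\overline R_3\cup\overline R_4$, then $266x+60y\le347$, and so $h\le1.35$. Therefore

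$$\lambda'(10)=-\frac{54+40h}{d}\ge-\frac{108}{39.35}>-2.8.$$

Row 1 turns the slope $\kappa'$ into $-3\lambda'(0)/(3+2h')$, which lies in $(-3/7,0]$ by (19). Translations preserve slopes. After row 1 or a translation, the point is outside $\overline R_2$ and has height at least $1.54$. The value of its line at $10$ is then greater than $1.54-30/7>-2.8$.

*Expansion by the main branch.* Put $G=3D'+2Q'$. The norm is multiplied by $\mu=Nz/(P'G)$.

On $R_2$ we have $5.5P'+G=4125-7.5x+495y\le4455$. So $P'G\le4455^2/22$ and $\mu>2.3$.

On $R_3$ put $t=1-x$. Then $P'G=(9+t)(9z-22t)$. If $z\le22$, this is at most $81z$, so $\mu\ge2d/27>2.014$. If $z>22$, then $y>9.5$, $d>35$ and $P'G\le90z$, so $\mu>2.3$.

On $R_4$ put $t=x-1$. Then $P'G=(3z+t)(27-22t)\le81z$, so again $\mu\ge2d/27>2.014$.

On $R_5$ we have $G=11405-2750x+2250y\le57d$ and $P'\le157z$, so $\mu>2.09$.

*The remaining steps.* A translation preserves $dx$ and lowers $z$ by $3L-2M=1.9$, so it does not shrink the norm. Row 1 multiplies $|dx|$ by $3(3+2h')/z'^2$ and sends $z'$ to $9/z'-1.9$. Suppose it is followed by $j\ge0$ translations. The final value of $z$ is

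$$z''=9/z'-1.9(j+1)\le3L+2M(j+1)\le14.06(j+1).$$

Together these steps multiply the norm by

$$\Big(1+\frac{2h'}3\Big)\Big(1+\frac{1.9(j+1)}{z''}\Big)\ge1.13\Big(1+\frac{2h'}3\Big).$$

After $R_2$ or $R_5$ we have $h'>0$, and after $R_3$ we have $h'>-0.064$. In these cases the factor exceeds one. After $R_4$,

$$\mu\Big(1+\frac{2h'}3\Big)\ge\frac2{27}\Big(d-\frac{8h}3\Big)\ge\frac2{27}\cdot27.2>2.014.\qquad∎$$

### 5.3 Full segments

A line segment in one of the four regions of $\Omega$ is *admissible* if its points, together with its slope, are admissible. Horizontal segments are admissible. An admissible segment is *full* if it joins the left boundary of its region to the right boundary. The left boundary of $R_3$ consists of part of the line $19x+6y=10$ and the half-line $x=0$, $y\ge5/3$.

By Lemma 5.2, the image under $F$ of an admissible segment is a finite union of admissible segments. We call these its *children*.

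**Lemma 5.3.** *Almost every point of an admissible segment is mapped into a full descendant in infinitely many generations.*

*Proof.* The image under the main branch is a segment with slope at most $3/7$ in modulus. All boundaries between regions are steeper, so it passes through the regions in the order of their indices.

Its part in $R_6$ is cut by the lines $x\in\{0,1,1.9\}+L\mathbb Z$. Its part in $R_1$ is mapped by row 1 to a segment which is cut by the same lines, and the boundary between $R_1$ and $R_2$ goes to $x=0$. Thus every cut puts the ends of the adjacent children on lateral boundaries of their regions. All children except the two outermost are therefore full.

It follows that the points which avoid full descendants in generations $1,\dots,n$ lie in at most $2^n$ pieces. Admissible segments have bounded length in our norm, so these pieces have total length at most $C(2/2.01)^n$. This tends to zero. Applying the same argument to every descendant finishes the proof. ∎

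Say that a point *escapes* if its height under iteration of $F$ tends to infinity.

**Lemma 5.4.** *There is $c>0$ such that at least a proportion $c$ of every full segment escapes.*

*Proof.* By (10), (13) and Proposition 3.2, this holds for full segments of height at least some $Y_1$. We show that every full segment has a chain of full descendants which rises above $Y_1$. Let $\lambda$ be its line, $h=\lambda(1)$ and $h_1=\lambda(1.9)$. "The image" means the image under the main branch.

*Full in $R_5$.* The image runs from $x'=0.6\lambda(L)+0.824\le0.6h_1+1.03$ to $x'=2.5h_1+5.84$. Its length exceeds $L+0.76$, so its interior contains an interval $[1.9,L]+jL$. The last such interval has $(j+2)L\ge2.5h_1+5.84$. It gives a full child in $R_5$ with heights at least $jM+0.4>2h_1+0.9$. Repeating this step leads above $Y_1$.

*Full in $R_2$.* The image starts at height $0.4$, with $x'=0.9e/v-0.076\in[0,0.824]$. It ends at height $1.54$. Its slope is less than $0.421$, so its horizontal length exceeds $2.7$. Hence there is a full child in $R_5$.

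*Full in $R_4$.* The image joins $(3/(3+2h),0)$ to $(0,\,0.6/(3+h_1))$. Row 1 maps its part in $R_1$ to a segment running from $x=\max(0,1+\frac23h-L)$ to $x=2.5h_1+5.84$. Since $h\le h_1+0.39$, this is longer than $L+0.76$. Again there is a full child in $R_5$.

*Full in $R_3$.* The image has heights at most $0.4$ and ends at $(1+\frac23h,0)$. If the segment starts on $19x+6y=10$, the image starts on $x'=0$. If it starts at $(0,h_0)$, the image starts at $(0.6h_0-1,\,0.4)$. There are three cases.

- The segment starts on $19x+6y=10$, or $h_0\le1.9$. Then the image starts in $R_1$, so there is a full child in $R_2$.
- $1.9\le h_0\le3.2$. Then the image covers $0.92\le x'\le1.98$, so there is a full child in $R_4$.
- $h_0\ge3.2$. Then the image lies in $x'\ge0.92$ and has length $2+(h_0+10\kappa)/15>1.92$. The gaps between cuts are $1$, $0.9$ and $0.76$, so there is a full child. If that child is in $R_3$, it has been translated $j\le2h/(3L)$ times. Its heights are then at most $0.4+\frac{16}{21}(h_0+\frac37)<h_0-0.03$. So this case can recur only finitely often.

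We always arrive at a full segment in $R_5$, and the required chain exists.

At each step the chosen child comes from the interior of the image and is cut out by transversal crossings. So the same chain exists for all nearby full segments, and it occupies a proportion of them which is bounded below. The full segments of height at most $Y_1$, including the limiting ones in $\overline\Omega$, form a compact family. This gives a uniform $c$. ∎

### 5.4 Almost every orbit escapes

We first note that $F^n$ has uniformly bounded distortion on the pieces of an admissible segment. The logarithm of the derivative of each branch of $F$ is uniformly Lipschitz in $x$. This follows from (10) at large heights, and from compactness at bounded heights, where main images stay away from the origin.

For $j<n$, the $j$-th image of a piece of generation $n$ has length $O(2^{j-n})$ in our norm. Its horizontal length is also $O(2^{j-n})$. At bounded heights this is immediate. At large heights, (9) and (10) bound it by a constant times the norm-length of the next image. Summing over $j$ gives the distortion bound.

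Now choose a point uniformly on a horizontal segment in $\Omega$. By Lemmas 5.3 and 5.4 and bounded distortion, the conditional probability of escape given the piece of generation $n$ is almost surely at least a fixed $c'>0$ for infinitely many $n$. The pieces shrink to points, so by Lévy's zero–one law these conditional probabilities converge almost surely to the indicator of escape. Hence almost every point of the segment escapes.

By Fubini's theorem almost every point of $\Omega$ escapes. By Lemmas 5.1 and 2.4, $W$ has full measure. This completes the proof of Theorem 1.1. ∎

## 6. Proof of Theorem 1.4

A game near (1) is a non-degenerate RPS game with $0<\chi<\log\rho$. So Sections 2–4 apply to it with uniform constants. Fix $Y_1$ so large that, for all such games, $F=\Phi$ above height $Y_1$ and the conclusions of Lemmas 5.2 and 5.4 hold there. This is possible by (9), (10) and Proposition 3.2. We then shrink the neighbourhood of (1).

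The six sections must now be distinguished. Formulas (14)–(16) keep their form, with coefficients depending continuously on the $w_k$ and $l_k$. So each section is again divided into six regions, with projective branches close to those in the table. Two features remain exact. Row 6 is a translation, by Lemma 2.2. The boundary between $R_1$ and $R_2$ is the line on which row 1 has $D'=0$. We go through the four lemmas of Section 5.

*Lemma 5.1.* The linear map given by six jumps still has a dominant non-real pair of eigenvalues. Points near the origin are still mapped into $R_6$, and translations still lead into $\Omega$. The other steps are strict inequalities on compact sets, so they persist.

*Lemma 5.2.* Below $Y_1$ the admissible triples form a compact set, and only finitely many compositions of branches occur. Suppose the lemma failed for a sequence of games tending to (1). A limit of the offending triples would be admissible for (1), and would follow one of these compositions through the closed regions. The estimates in the proof of Lemma 5.2 were made on the closed regions and their conclusions are strict, so this is impossible.

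*Lemma 5.3.* Its proof uses only Lemma 5.2, the order and steepness of the boundaries, and the two exact features above.

*Lemma 5.4.* A limit of full segments of bounded height, for games tending to (1), is a full segment for (1). Its finite chain of descendants persists when both the segment and the game are perturbed. So the compactness argument applies with the game allowed to vary.

Section 5.4 now applies without change. The statements on rates and on instability follow from Sections 2–4 as before. ∎

## 7. Conclusion

Near the hexagon, the jitter of fictitious play is asymptotically a random walk with step (5). For a non-degenerate RPS game the walk can always move in both directions. This is why the basin is always meagre and always has full dimension. Whether it has positive measure depends only on the sign of the mean step. Near the game (1) the basin has full measure, so the players almost surely learn a cycle which is destroyed by suitable arbitrarily small changes of their beliefs.

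The global statement has been proved only near (1). For other games with $\chi>0$, such as rock–paper–scissors with loss twice the gain, Theorem 1.2 gives a basin of positive measure, but we do not know whether other attractors are present.
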